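# The nonparametric MLE of the incubation time distribution without separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incubation time model one observes the length of an exposure interval and the time at which symptoms appear. If the exposure times stay away from zero, the nonparametric maximum likelihood estimator (MLE) of the incubation time distribution function is known to converge at rate $n^{1/3}$ to Chernoff's distribution. We treat the non-separated case, where the exposure density $f_E$ is positive at zero, and show that both the rate and the limit change. Under a mild smoothness condition on the incubation time density $f_0$, the MLE at a point $t$ is asymptotically normal at rate $\sqrt{n/\log n}$, with variance $f_0(t)/\{2\pi^2f_E(0)\}$. It attains the local asymptotic minimax bound. We also obtain joint limits, confidence intervals and the limit of the smoothed MLE.

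## 1. Introduction

A person is exposed to a disease during an interval $[0,E]$, where $E$ has distribution function $F_E$ and density $f_E$ on $[0,M_2]$. Given $E$, infection takes place at a time $U$ which is uniform on $[0,E]$. Symptoms appear at time $S=U+V$. The incubation time $V$ is independent of $(E,U)$ and has distribution function $F_0$ and density $f_0$ on $[0,M_1]$. We observe $n$ independent copies $(E_i,S_i)$ of $(E,S)$. The MLE $\hat F_n$ maximizes
$$
\sum_{i=1}^n\log\{F(S_i)-F(S_i-E_i)\}\tag{1.1}
$$
over all distribution functions with $F(0)=0$.

Groeneboom [8, Theorem 4.1] proved that, for $t_0\in(0,M_1)$,
$$
n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}\xrightarrow{d}\{4f_0(t_0)/c_E\}^{1/3}\operatorname{argmin}_t\{W(t)+t^2\},\tag{1.2}
$$
where $W$ is two-sided Brownian motion and
$$
c_E=\int e^{-1}\Big[\frac1{F_0(t_0)-F_0(t_0-e)}+\frac1{F_0(t_0+e)-F_0(t_0)}\Big]dF_E(e).
$$
His proof adapts the one for interval censoring, case 2, in [5]. It needs a separation condition: for some $\varepsilon>0$, the density $f_E$ vanishes on $[0,\varepsilon)$ and is smooth and positive on $[\varepsilon,M_2]$. Later work deals with discretized observations [7] and with a fixed exposure time [10]. There too the exposure times stay away from zero.

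We consider the case $\varepsilon=0$. It includes the continuous simulation model of [6], with $E$ uniform on $[0,30]$ and a truncated Weibull incubation time. A Chernoff limit was expected for the continuous model in [6]. But $c_E=\infty$ if $f_E(0)>0$, so (1.2) does not even suggest a rate. We prove that
$$
\sqrt{\frac n{\log n}}\,\{\hat F_n(t_0)-F_0(t_0)\}\xrightarrow{d}N\Big(0,\frac{f_0(t_0)}{2\pi^2f_E(0)}\Big).\tag{1.3}
$$

The analogy with interval censoring breaks down here. For non-separated interval censoring, Groeneboom and Wellner [11] conjectured a Chernoff limit at rate $(n\log n)^{1/3}$, and smooth functionals were treated in [4]. In that model a short inspection interval rarely contains the hidden variable. In ours, $(S-E,S]$ contains $V$ however short it is. A window of length $r$ then contains of the order of $nr^2$ observed intervals. Each dyadic scale between $n^{-1/2}$ and $1$ contributes an error with variance of order $1/n$, and (1.3) describes the sum of these errors. The same rate occurs for explicit estimators in Wicksell's problem [9] and in deconvolution with errors of smoothness $1/2$ [3]. We know of no earlier result of this type for the MLE (1.1).

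The difficulty is that the likelihood is not approximately quadratic at scale $n^{-1/2}$, while the error of linearization may exceed $n^{-1/2}$ only by a factor $o(\sqrt{\log n})$. We control this error by an induction from large scales to small ones, in the manner of regularity proofs in homogenization [1].

Section 2 derives an identity and an inequality from the characterization of the MLE. Section 3 gives the global rate. The limit distribution and efficiency are in Section 4, and confidence intervals and the smoothed MLE in Section 5. The Appendix contains the analysis of the integral equation and the induction.

## 2. Characterization of the MLE

We assume throughout:

**(C1)** $f_E$ is Lipschitz on $[0,M_2]$ and $f_E(0)>0$.

**(C2)** $f_0$ is bounded, strictly positive and continuously differentiable on $(0,M_1)$, and $F_0(1-F_0)|f_0'|/f_0^2$ is bounded there.

Condition (C1) is weaker than the condition on $f_E$ in [8] with $\varepsilon=0$: we need neither $M_2>M_1/2$ nor positivity of $f_E$ away from zero. Condition (C2) is stronger than the continuity and positivity of $f_0$ assumed there. Its last part is the condition of Csörgő and Révész [2]. It allows $f_0$ to vanish at the endpoints. It holds for truncated log-normal distributions, and for truncated Weibull and gamma distributions with shape parameter at least $1$.

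We identify $(e,s)$ with the interval $I=(x,y]=(s-e,s]$, and write $G(I)=G(y)-G(x)$ for any function $G$. Let $\mathcal I$ be the set of intervals with $x<M_1$, $y>0$ and $0<y-x\le M_2$. They lie in $\mathcal X=[-M_2,M_1+M_2]$ and satisfy $F_0(I)>0$. On $\mathcal I$ define
$$
d\nu=j(y-x)\,dx\,dy,\qquad j(z)=f_E(|z|)/|z|.
$$
Then $\nu\{I:t\in I\}=1$ for $t\in[0,M_1]$, and an observation has law $dQ_F=F(I)\,d\nu$ under $F$. The measure $Q_0=Q_{F_0}$ has a bounded Lebesgue density. Let $\mathbb Q_n$ be the empirical measure and $\mathbb D_n=\mathbb Q_n-Q_0$. We write $\|\cdot\|$ for the $L_2(Q_0)$ norm and $\|\cdot\|_p$ for Lebesgue norms. Fix $e_0\in(0,M_1\wedge M_2)$ such that $f_E\ge f_E(0)/2$ on $[0,e_0]$. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or on the sample.

Let $\hat F_n$ be any measurable maximizer of (1.1). Moving its mass on $(M_1,\infty)$ to $M_1$ does not decrease the likelihood and leaves $\hat F_n$ unchanged on $[0,M_1)$. So we may assume $\hat F_n(M_1)=1$. Put
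$$
h=n^{-1/2},\quad u=\hat F_n-F_0,\quad w=F_0(1-F_0),\quad
\rho=\frac{u(I)^2}{\hat F_n(I)+F_0(I)},\quad \xi=\frac{2u(I)}{\hat F_n(I)+F_0(I)}.
$$
From $u(I)^2\le\rho\{2F_0(I)+|u(I)|\}$ we get $|u(I)|\le\sqrt{2\rho F_0(I)}+\rho$. Hence, for $\mathcal J\subset\mathcal I$,
$$
\int_{\mathcal J}|g\,u(I)|\,d\nu\le\|g1_{\mathcal J}\|\Big(2\int_{\mathcal J}\rho\,d\nu\Big)^{1/2}+\sup_{\mathcal J}|g|\int_{\mathcal J}\rho\,d\nu.\tag{2.1}
$$

For a Lipschitz function $\Phi$, let $\Phi[p,q]=\int_0^1\Phi'(p+\tau(q-p))\,d\tau$ be its divided difference. Define
$$
\theta_{\Phi,G}(I)=\Phi[G(x),G(y)],\qquad\theta_\Phi=\theta_{\Phi,F_0},\qquad
\mathcal R_n(\Phi)=\int\theta_\Phi\,u(I)\,d\nu-\mathbb D_n\theta_\Phi .
$$
Here $\theta_\Phi$ is a score function and $\mathcal R_n(\Phi)$ is the error in the linearized score equation. It is linear in $\Phi'$.

**Lemma 2.1.** *Let $\Phi\in C^1(\mathbb R)$.*

*(i) For every $c\in\mathbb R$, the function $g=\theta_{\Phi,\hat F_n-c}-\theta_\Phi$ satisfies*
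$$
\mathcal R_n(\Phi)=\mathbb D_ng-\int g\,u(I)\,d\nu.\tag{2.2}
$$

*(ii) If $\Phi$ is nondecreasing, then*
$$
\int\theta_\Phi\rho\,d\nu\le\mathbb D_n(\theta_\Phi\xi)+\mathcal R_n(\Phi).\tag{2.3}
$$

*Proof.* Differentiating (1.1) in the direction of a point mass gives
$$
\Gamma_n(t):=\int\frac{1_I(t)}{\hat F_n(I)}\,d\mathbb Q_n\le1,\qquad t>0.
$$
Since $\int\Gamma_n\,d\hat F_n=1$, equality holds $d\hat F_n$-almost everywhere.

The signed measure $d\Phi(\hat F_n-c)$ is absolutely continuous with respect to $d\hat F_n$. Integrating $\Gamma_n-1$ against it gives $(\mathbb Q_n-Q_{\hat F_n})\theta_{\Phi,\hat F_n-c}=0$. As $\mathcal R_n(\Phi)=(Q_{\hat F_n}-\mathbb Q_n)\theta_\Phi$, this proves (i).

Integrating $\Gamma_n\le1$ against $d\Phi(F_0)$ gives $\mathbb Q_n\{\theta_\Phi F_0(I)/\hat F_n(I)\}\le Q_0\theta_\Phi$. Since $F_0(I)/\hat F_n(I)\ge1-\xi$, we obtain
$$
\mathbb D_n\theta_\Phi\le\mathbb D_n(\theta_\Phi\xi)+Q_0(\theta_\Phi\xi).
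$$
Now (ii) follows from $\xi F_0(I)=u(I)-\rho$. ∎

Composing a test function with the MLE, as in (i), is the device of Huang and Wellner [12]. The free shift $c$ lets us bound the remainder by local oscillations of $u$. Part (ii) is a localized form of van de Geer's basic inequality for convex models [14].

## 3. Global rate of convergence of the MLE

We use three facts from [15, Theorems 2.7.1 and 2.7.5, Lemma 3.4.2].

- The unit ball of $C^{3/4}[0,1]$ has sup-norm entropy $O(\epsilon^{-4/3})$.
- The monotone functions with values in $[0,1]$ have $L_2(P)$ bracketing entropy $O(1/\epsilon)$, uniformly in the probability measure $P$.
- If $|g|\le A$ and $\|g\|<b$ for all $g\in\mathcal G$, then
$$
\mathbb E\sup_{\mathcal G}|\mathbb D_ng|\lesssim hJ_b(1+AhJ_b/b^2),\qquad J_b=\int_0^b\{1+\log N_{[\,]}(\epsilon,\mathcal G,\|\cdot\|)\}^{1/2}d\epsilon.
$$

Our classes are measurably indexed by Borel subsets of Polish spaces, so the suprema below are universally measurable.

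Say that $\mathcal G$ has *size $a$* if, for a fixed constant $A$, its members are bounded by $A$, they vanish outside a common set of $Q_0$-measure at most $Aa^2$, and $\log N_{[\,]}(\epsilon a,\mathcal G,\|\cdot\|)\le A\epsilon^{-4/3}$ for $0<\epsilon\le1$.

**Lemma 3.1.** *If $\mathcal G$ has size $a\ge h$, there is a random variable $Z\ge0$ such that*
$$
|\mathbb D_ng|\le Z+\sqrt Z\,\|g\|\quad\text{for all }g\in\mathcal G,\qquad \mathbb EZ\lesssim h^2(a/h)^{13/15}.
$$

*Proof.* Put $\lambda=a/h$ and $\eta=\lambda^{-2/5}$. Let $Z_1$ be the supremum of $|\mathbb D_ng|$ over $\|g\|\le\eta a$, and $Z_2$ the supremum over all of $\mathcal G$. The maximal inequality gives
$$
\mathbb EZ_1\lesssim ha\eta^{1/3}(1+\eta^{-5/3}/\lambda)\lesssim h^2\lambda^{13/15},\qquad\mathbb EZ_2\lesssim ha.
$$
The Efron–Stein inequality gives $\operatorname{var}Z_2\lesssim h^2a^2$. So $Z_2^2/(\eta a)^2$ has expectation $\lesssim h^2\lambda^{4/5}$. Take $Z=Z_1+Z_2^2/(\eta a)^2$. ∎

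Partition $\{x<y\}$ into Whitney squares. These are the products of two non-adjacent dyadic intervals of the same length $a$ whose parents are adjacent. On such a square, $a\le y-x\le4a$.

**Lemma 3.2.** *Let $\omega\ge0$ be a nonrandom function on $\mathcal I$, extended by zero. Suppose that $a\sum_\square\sup_\square\omega\lesssim1$ for every dyadic $a$, where the sum is over the squares of side $a$. Then*
$$
\mathbb D_n(\omega\xi)\le\tfrac12\int\omega\rho\,d\nu+Y,\qquad Y\ge0,\quad\mathbb EY\lesssim h.
$$

*Proof.* Fix a square of side $a\ge h$, and put $m=F_0(I)\lesssim a$. Let $F$ be any distribution function. Splitting $I$ at a fixed point between the two dyadic intervals, we can write
$$
F(I)=a\tan^2\alpha(x)+a\tan^2\beta(y),
$$
with monotone functions $\alpha,\beta$ taking values in $[0,\pi/2]$. The function $\xi_F=2\{F(I)-m\}/\{F(I)+m\}$ increases in $\alpha$ and $\beta$, and
$$
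\sqrt m\,\frac{\partial\xi_F}{\partial\alpha}\le\frac{8m^{3/2}F(I)^{1/2}\{a+F(I)\}}{\sqrt a\,\{F(I)+m\}^2}\lesssim\sqrt a.
$$
The same bound holds for $\beta$. Since $dQ_0\lesssim(m/a)\,dx\,dy$ on the square, brackets for $\alpha$ and $\beta$ show that the functions $\omega\xi_F1_\square/\bar\omega$, with $\bar\omega=\sup_\square\omega$, form a class of size $a$.

Lemma 3.1 and the inequality $\xi^2F_0(I)\le4\rho$ now give
$$
\mathbb D_n(\omega\xi1_\square)\le3\bar\omega Z_\square+\tfrac18Q_0(\omega\xi^21_\square)\le3\bar\omega Z_\square+\tfrac12\int_\square\omega\rho\,d\nu .
$$
The sum of the terms $\bar\omega Z_\square$ has expectation $\lesssim h\sum_{a\ge h}(a/h)^{-2/15}\lesssim h$. On squares of side $a<h$ use the bound $2(\mathbb Q_n+Q_0)(\omega1_\square)$. The sum of these bounds has expectation $\lesssim\sum_{a<h}a\lesssim h$. ∎

**Theorem 3.1.** *The quantity $H=\int\rho\,d\nu$, which is equivalent to the squared Hellinger distance between $Q_{\hat F_n}$ and $Q_0$, satisfies $\mathbb EH\lesssim n^{-1/2}$. Moreover,*
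$$
\|u\|_\infty^3\lesssim\|u\|_2^2\lesssim\int_0^{M_1}\frac{u^2}{w+|u|}\,dx\lesssim H.\tag{3.1}
$$

*Proof.* For $\Phi(p)=p$ we have $\theta_\Phi=1$ and $\mathcal R_n(\Phi)=0$. So (2.3) and Lemma 3.2 give $H\le2Y$.

The first inequality in (3.1) holds because $\hat F_n$ is monotone and $F_0$ is Lipschitz. The second is clear. For the third, let $e\in[e_0/2,e_0]$. Then $u(x)$ is a sum of at most $\lceil2M_1/e_0\rceil$ increments $u(x-ie)-u(x-ie-e)$. Squaring, integrating over $x$ and $e$, and using $u(I)^2\le2\rho$, we get $\|u\|_2^2\lesssim H$. This handles $x\in[e_0/2,M_1-e_0/2]$.

For $x<e_0/2$, the intervals $(x-e,x]$ have $\rho\ge u(x)^2/\{2F_0(x)+|u(x)|\}$, and we integrate this over $x$ and $e$. The right endpoint is symmetric. ∎

## 4. Asymptotic distribution of the MLE

Put
$$
\gamma(t)=\frac{f_0(t)}{\pi^2f_E(0)},\qquad\sigma^2(t)=\tfrac12\gamma(t).
$$

**Theorem 4.1.** *Let (C1) and (C2) hold. For every $t_0\in(0,M_1)$,*
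$$
\sqrt{n/\log n}\,\{\hat F_n(t_0)-F_0(t_0)\}\xrightarrow{d}N(0,\sigma^2(t_0)).
$$
*At finitely many distinct fixed points the convergence is joint, with independent limits. If $|t_n-t_0|=n^{-a+o(1)}$ with $0<a\le1/2$, the normalized errors at $t_0$ and $t_n$ converge to a centered bivariate normal law with variances $\sigma^2(t_0)$ and correlation $2a$.*

We deduce this from a linear expansion. Let $K\in C^2(\mathbb R)$ be a symmetric probability density with support $[-1,1]$. Put $K_\delta=\delta^{-1}K(\cdot/\delta)$ and $u_\delta=K_\delta*u$. Let $\phi_{t,\delta}$ vanish outside $(0,M_1)$ and solve
$$
\int e^{-1}\Big[\frac{\phi(x+e)-\phi(x)}{F_0(x+e)-F_0(x)}-\frac{\phi(x)-\phi(x-e)}{F_0(x)-F_0(x-e)}\Big]dF_E(e)=-K_\delta(x-t)\tag{4.1}
$$
on $(0,M_1)$, in the weak sense of Section 7.1. Define $\theta_{t,\delta}(I)=\phi_{t,\delta}(I)/F_0(I)$.

Equation (4.1) is the one used for the smoothed MLE in [8]. Under separation it is a Fredholm equation of the second kind. Under (C1), the principal part of its left side is $-\{\pi f_E(0)/f_0\}(-d^2/dx^2)^{1/2}\phi$, and so its Green function is logarithmic.

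**Lemma 4.1.** *Uniformly for $t,t'$ in a compact subset of $(0,M_1)$ and for small $\delta$, we have $Q_0\theta_{t,\delta}=0$, $|\theta_{t,\delta}|\lesssim1/\delta$, $|\phi_{t,\delta}'|\lesssim f_0/\delta$, and*
$$
\phi_{t,\delta}(x)=\gamma(t)\log\frac1{|x-t|+\delta}+O(1),\qquad x\in\mathcal X,\tag{4.2}
$$
$$
Q_0(\theta_{t,\delta}\theta_{t',\delta})=\gamma(t)\log\frac1{|t-t'|+\delta}+O(1).\tag{4.3}
$$

**Theorem 4.2.** *Let $t_n$ stay in a compact subset of $(0,M_1)$, and let $h\le\delta_n\to0$. Then*
$$
\hat F_n(t_n)-F_0(t_n)=\mathbb D_n\theta_{t_n,h}+O_p(n^{-1/2}),\qquad
u_{\delta_n}(t_n)=\mathbb D_n\theta_{t_n,\delta_n}+O_p(n^{-1/2}).
$$

Lemma 4.1 is proved in Section 7.2 and Theorem 4.2 in Section 7.4.

*Proof of Theorem 4.1.* By Theorem 4.2, the normalized error at $t$ equals $\Sigma_n(t)+o_p(1)$, where
$$
\Sigma_n(t)=(n\log n)^{-1/2}\sum_{i=1}^n\theta_{t,h}(I_i).
$$
By Lemma 4.1 the summands are centered and uniformly $O(1/\sqrt{\log n})$. By (4.3) the covariances converge to the stated values. The multivariate Lindeberg theorem applies. ∎

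The variance cannot be improved in the local minimax sense. Put $F_{n,\tau}=F_0+\tau\phi_{t_0,h}/\sqrt{n\log n}$. By Lemma 4.1 this is a distribution function for large $n$, with density $f_0\{1+O(1/\sqrt{\log n})\}$.

**Theorem 4.3.** *Let $l\ge0$ be continuous, even and nondecreasing on $[0,\infty)$. Every sequence of estimators $T_n$ satisfies*
$$
\sup_{\mathcal S\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\tau\in\mathcal S}\ \mathbb E_{F_{n,\tau}}\,l\Big(\sqrt{n/\log n}\,\{T_n-F_{n,\tau}(t_0)\}\Big)\ge\int l\,dN(0,\sigma^2(t_0)).
$$
*If $l$ is bounded, equality holds for $T_n=\hat F_n(t_0)$.*

*Proof.* The likelihood ratio of one observation is $1+\tau\theta_{t_0,h}/\sqrt{n\log n}$, which tends to $1$ uniformly. So the log likelihood ratio of the sample is $\tau\Sigma_n(t_0)-\frac12\tau^2\sigma^2(t_0)+o_p(1)$. By (4.2),
$$
\sqrt{n/\log n}\,\{F_{n,\tau}(t_0)-F_0(t_0)\}\to\tau\sigma^2(t_0).
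$$
The inequality is therefore the local asymptotic minimax theorem [15, Theorem 3.11.5] for this one-dimensional model. By Theorem 4.2 and Le Cam's third lemma, the normalized error of the MLE tends to $N(0,\sigma^2(t_0))$ under each sequence $F_{n,\tau}$. ∎

## 5. Confidence intervals and the smoothed MLE

The variance involves only $f_0(t_0)$ and $f_E(0)$, so no integral equation has to be solved to estimate it. With $b=n^{-1/4}$, put
$$
\hat\sigma_n^2=\frac{\hat F_n(t_0+b)-\hat F_n(t_0-b)}{4\pi^2\,n^{-1}\#\{i:E_i\le b\}}.
$$
This is consistent by Theorem 4.2 and (4.3). Hence $\hat F_n(t_0)\pm z_{1-\alpha/2}\hat\sigma_n\sqrt{(\log n)/n}$, with $z_{1-\alpha/2}$ the normal quantile, has asymptotic coverage $1-\alpha$. The remainder in Theorem 4.2 is smaller than the main term only by a factor $\sqrt{\log n}$, so the approximation may be poor at moderate sample sizes.

The smoothed MLE is $\tilde F_{n\delta}=K_\delta*\hat F_n$. Under separation it converges at rate $n^{2/5}$ [8, Theorem 5.1].

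**Corollary 5.1.** *If $\delta=n^{-a}$ with $1/4\le a\le1/2$, then*
$$
\sqrt{n/\log n}\,\{\tilde F_{n\delta}(t_0)-F_0(t_0)\}\xrightarrow{d}N(0,2a\sigma^2(t_0)).
$$

*Proof.* We have $K_\delta*F_0(t_0)-F_0(t_0)=O(\delta^2)=O(h)$. Apply Theorem 4.2, Lemma 4.1 and Lindeberg's theorem. ∎

Thus smoothing can halve the variance. This does not contradict Theorem 4.3, because the densities of the alternatives $F_{n,\tau}$ are not uniformly smooth.

## 6. Conclusion

The separation condition in (1.2) is essential. If the exposure density is positive at zero, the MLE is asymptotically normal and efficient, at a rate within a factor $\sqrt{\log n}$ of the parametric one. Under (C2), Theorem 4.1 and [8] together give the pointwise limit for the exposure distributions of [8] for all $\varepsilon\ge0$. We have not treated exposure densities that are positive near the origin and tend to zero or infinity there.

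## 7. Appendix

### 7.1. The integral equation

Put $J(x,y)=j(y-x)/|F_0(y)-F_0(x)|$ and
$$
\mathcal L\phi(x)=\text{p.v.}\int\{\phi(x)-\phi(y)\}J(x,y)\,dy,\qquad
\mathcal E(\phi,\zeta)=\int\frac{\phi(I)\zeta(I)}{F_0(I)}\,d\nu .
$$
Equation (4.1) reads $\mathcal L\phi=K_\delta(\cdot-t)$. We compare $\mathcal L$ with the operator
$$
\Lambda\phi(x)=\frac1\pi\,\text{p.v.}\int\frac{\phi(x)-\phi(y)}{(x-y)^2}\,dy=(-d^2/dx^2)^{1/2}\phi(x),
$$
which maps $\phi$ to the Hilbert transform of $\phi'$.

Let $\mathcal H$ consist of the functions $\zeta$ that vanish outside $(0,M_1)$ and have $\mathcal E(\zeta,\zeta)<\infty$. The telescoping argument for (3.1) gives $\|\zeta\|_2^2\lesssim\mathcal E(\zeta,\zeta)$. Also $J(x,y)\gtrsim(x-y)^{-2}$ for $|x-y|\le e_0$. With the Sobolev embedding, we get
$$
\|\zeta\|_8^2\lesssim\|\zeta\|_{H^{1/2}(\mathbb R)}^2\lesssim\mathcal E(\zeta,\zeta).\tag{7.1}
$$
So $\mathcal H$ is a Hilbert space. For $\psi\in L_2$ there is a unique $\phi\in\mathcal H$ with $\mathcal E(\phi,\zeta)=\int\psi\zeta$ for all $\zeta\in\mathcal H$. We call it the solution of $\mathcal L\phi=\psi$.

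We have $w(I)/F_0(I)=1-F_0(x)-F_0(y)$, so $w\in\mathcal H$. Integrating first over intervals of a fixed length gives, for $\zeta\in\mathcal H$,
$$
\mathcal E(F_0,\zeta)=0,\qquad\mathcal E(w,\zeta)=\int m\zeta,\qquad m(x)=\int\frac{F_0(x+e)-F_0(x-e)}e\,dF_E(e),\tag{7.2}
$$
and $m\asymp1$ on $[0,M_1]$. Thus $w$ can serve as a barrier. The ratio $\phi/w$ also plays a role in [8].

Fix a compact interval $T\subset(0,M_1)$, a small $\delta_0>0$, and $\chi\in C_c^\infty(0,M_1)$ equal to $1$ within distance $2\delta_0$ of $T$. We consider two types of right-hand side, each with an approximate solution $\phi^0$.

- **Type (a):** $\psi$ has supremum norm and Lipschitz constant at most $1$ on $[0,M_1]$, and $\phi^0=0$.
- **Type (b):** $\psi=K_\delta(\cdot-t)$ with $t\in T$ and $\delta\le\delta_0$, and $\phi^0=\gamma(t)\chi\,l_{t,\delta}$, where $l_{t,\delta}(x)=-\int\psi(y)\log|x-y|\,dy$.

By scaling, $l_{t,\delta}(x)=-\log(|x-t|+\delta)+O(1)$ and $|l_{t,\delta}'(x)|\lesssim1/(|x-t|+\delta)$.

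**Lemma 7.1.** *For both types, $|\phi-\phi^0|\lesssim w$, uniformly in $\psi$.*

*Proof.* The function $\phi^1=\phi-\phi^0$ solves $\mathcal L\phi^1=\psi^1$, where $\psi^1=\psi-\mathcal L\phi^0$. For type (b) we claim that
$$
|\psi^1(x)|\lesssim1+\log^2|x-t|.\tag{7.3}
$$
Outside a fixed compact neighborhood of the support of $\chi$ in $(0,M_1)$, we have $|\psi^1|\lesssim\|\phi^0\|_1\lesssim1$. For $x$ in that neighborhood, (C1) and (C2) give
$$
\Big|J(x,x+z)-\frac{f_E(0)}{f_0(x)z^2}\Big|\lesssim\frac1{|z|(1+|z|)}.
$$
Now $\Lambda l_{t,\delta}=\pi\psi$, and $\Lambda\{(1-\chi)l_{t,\delta}\}$ is uniformly bounded on $[0,M_1]$. So the leading part of $J$ contributes $\{f_0(t)/f_0(x)\}\psi(x)+O(1)=\psi(x)+O(1)$ to $\mathcal L\phi^0(x)$. For the remaining part, use the bound on $l_{t,\delta}'$ when $|z|\le|x-t|/2$, and $|\phi^0(y)|\lesssim1+|\log|y-t||$ otherwise. This proves (7.3).

Thus $\|\psi^1\|_2\lesssim1$ for both types. We apply Stampacchia's truncation method [13]. For $k\ge0$ put $\zeta=(\phi^1-k)_+$, and let $a_k$ be the Lebesgue measure of $\{\phi^1>k\}$. Then
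$$
\|\zeta\|_8^2\lesssim\mathcal E(\zeta,\zeta)\le\mathcal E(\phi^1,\zeta)\lesssim\|\zeta\|_8\,a_k^{3/8}.
$$
So $a_{k'}\lesssim(k'-k)^{-8}a_k^3$ for $k'>k$. Iterating along $k_i=C(1-2^{-i})$, with $C$ large, gives $a_C=0$. The same applies to $-\phi^1$, so $\|\phi^1\|_\infty\lesssim1$.

Finally, choose $C$ so large that $Cw\ge|\phi^1|$ on the support of $\chi$ and $Cm\ge|\psi^1|$ elsewhere in $(0,M_1)$. By (7.2), the function $\zeta=(\pm\phi^1-Cw)_+$ satisfies $\mathcal E(\zeta,\zeta)\le\int(\pm\psi^1-Cm)\zeta\le0$. Hence $\zeta=0$. ∎

### 7.2. Properties of the solution

Near the endpoints the rescaled equation has a large zero-order term. The following local estimate does not depend on the size of that term.

**Lemma 7.2.** *Let $k$ be symmetric on $[-1,1]^2$, with $A^{-1}\le k\le A$ and Lipschitz constant at most $A$. On $(-\frac12,\frac12)$ let $\|\psi\|_{C^{3/4}}\le A$, and let $\mathcal V\ge0$ satisfy*
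$$
|\mathcal V(x)-\mathcal V(x')|\le A\{1+\mathcal V(x)\}|x-x'|.
$$
*Suppose that $\phi\in H^{1/2}(-1,1)$, that $|\phi|\le A$, and that*
$$
\text{p.v.}\int_{-1}^1\{\phi(x)-\phi(y)\}\frac{k(x,y)}{(x-y)^2}\,dy+\mathcal V(x)\phi(x)=\psi(x)
$$
*weakly on $(-\frac12,\frac12)$. Then $\|\phi'\|_{C^{3/4}(-\eta,\eta)}\le C$, where $\eta>0$ and $C$ depend only on $A$.*

*Proof.* In this proof $\chi$ denotes a smooth cutoff supported in $(-\frac12,\frac12)$. Test the equation with $\chi^2\phi$, and use $\mathcal V\ge0$ and the identity
$$
\phi(I)\,(\chi^2\phi)(I)=(\chi\phi)(I)^2-\phi(x)\phi(y)\chi(I)^2.
$$
This gives $\|\phi\|_{H^{1/2}(-1/4,1/4)}\lesssim1$.

*Localization.* Put $k_0(x)=k(x,x)$, $W=(1+\mathcal V)/(\pi k_0)$ and
$$
b(x,y)=\chi(y)-\chi(x)\frac{k(x,y)}{k_0(x)},\qquad
\mathcal B\phi(x)=\int_{-1}^1\{\phi(x)-\phi(y)\}\frac{b(x,y)}{(x-y)^2}\,dy .
$$
Then $v=\chi\phi$ satisfies $(\Lambda+W)v=f$ on $\mathbb R$ in the sense of distributions, where
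$$
\pi f=\chi(\psi+\phi)/k_0+\mathcal B\phi+\pi\phi\Lambda\chi\qquad\text{on }(-\tfrac12,\tfrac12).
$$
The operator identity behind this is immediate for smooth $\phi$ and extends to $H^{1/2}$ by density. Away from the support of $\chi$, the function $f(x)=-\pi^{-1}\int v(y)(x-y)^{-2}dy$ is smooth and decays like $x^{-2}$.

The function $b$ is Lipschitz and vanishes on the diagonal. By Cauchy–Schwarz, a local $H^{1/2}$ bound on $\phi$ gives a local $L_2$ bound on $\mathcal B\phi$. If $\phi$ is locally Hölder with exponent $s\le1$, then $\{\phi(x)-\phi(x+z)\}b(x,x+z)$ changes by $O(|z|\min(d,|z|)^s)$ when $z$ is small and $x$ moves by $d$. Hence $\mathcal B\phi$ is locally bounded in $C^{s'}$ for all $s'<s$.

So an $H^{1/2}$ bound on $\phi$ near the support of $\chi$ bounds $f$ in $L_2(\mathbb R)$. A Hölder bound with exponent $s$ bounds $f$ in $L_2\cap C^{s'}(\mathbb R)$, for $s'<s$ with $s'\le3/4$.

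*Inversion.* Put $W_0=W(0)\gtrsim1$. The Lipschitz constant of $W$ is $\lesssim W_0$. Take $\chi$ supported in $[-\eta_0,\eta_0]$, and continue $W$ by constants outside this interval. For small $\eta_0=\eta_0(A)$, multiplication by $W-W_0$ has norm at most $W_0/2$ on each of the spaces
$$
X=L_2,\qquad L_2\cap C^{1/4},\qquad L_2\cap C^{3/4}.
$$
The operator $(\Lambda+W_0)^{-1}$ is convolution with $\int_0^\infty e^{-W_0y}P_y\,dy$, where $P_y$ is the Poisson kernel. Its norm on $X$ is therefore at most $1/W_0$. The Neumann series gives $W_0\|v\|_X\le2\|f\|_X$, and hence $\|\Lambda v\|_X\le4\|f\|_X$. The Hilbert transform is bounded on each $X$, by the theorems of Plancherel and Privalov. So $\|v'\|_X\lesssim\|f\|_X$.

Apply this with three nested cutoffs, using the three spaces in turn. The first step bounds $\phi$ in $H^1\subset C^{1/2}$. The second shows that $\phi$ is Lipschitz. The third gives the assertion. ∎

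Put $\ell_0=w/f_0$. By (C2), $\ell_0$ is Lipschitz and $|(\log f_0)'|\lesssim1/\ell_0$. Also $\log\{F_0/(1-F_0)\}$ has derivative $1/\ell_0$. It follows that, for some $c_1>0$, the condition $|y-x|\le c_1\ell_0(x)$ implies
$$
y\in(0,M_1),\qquad f_0(y)\asymp f_0(x),\qquad w(y)\asymp w(x),\qquad|f_0'(y)|\lesssim f_0(x)/\ell_0(x).\tag{7.4}
$$

**Lemma 7.3.** *Write the solution as $\phi=\Phi\circ F_0$. Put $D(p)=1$ for type (a) and $D(p)=|p-F_0(t)|+\delta$ for type (b). There is $c>0$ such that, for $p\in(0,1)$ and $|q-p|\le c\,p(1-p)D(p)$,*
$$
|\Phi'(p)|\lesssim\frac1{D(p)},\qquad|\Phi'(q)-\Phi'(p)|\lesssim\frac1{D(p)}\Big(\frac{|q-p|}{p(1-p)D(p)}\Big)^{3/4}.
$$

*Proof.* Let $p=F_0(x_0)$. Take $\ell\le\min\{c_1\ell_0(x_0),e_0/2\}$, and put $\mathcal U=(x_0-\ell,x_0+\ell)$ and $\mu=\ell f_0(x_0)$. For $|x-x_0|<\ell/2$ define
$$
P_\zeta(x)=\int_{\mathcal X\setminus\mathcal U}\zeta(y)J(x,y)\,dy.
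$$
Let $\tilde\phi$ be $\phi$ minus a linear combination of $1$ and $F_0$. By (7.2),
$$
\text{p.v.}\int_{\mathcal U}\{\tilde\phi(x)-\tilde\phi(y)\}J(x,y)\,dy+P_1\tilde\phi=\psi+P_{\tilde\phi}
$$
weakly for $|x-x_0|<\ell/2$. Rescale $\mathcal U$ to $(-1,1)$ and multiply by $\mu$. This gives the equation of Lemma 7.2, with $\mathcal V=\mu P_1$ and right-hand side $\mu(\psi+P_{\tilde\phi})$. The kernel $k=f_0(x_0)(x-y)^2J(x,y)$ satisfies the assumptions by (C1) and (7.4).

Let $x,x'$ lie within $\ell/2$ of $x_0$, and put $d=|x-x'|$. For $y\notin\mathcal U$ put $z=|y-x_0|$ and $\Delta=|F_0(y)-F_0(x_0)|$. Then $|F_0(y)-F_0(x)|\asymp\Delta\gtrsim\mu$, and
$$
J(x,y)\lesssim\frac1{z\Delta},\qquad
|J(x,y)-J(x',y)|\lesssim\frac{d\,z^{-2}+1_N(y)+d\,f_0(x_0)J(x,y)}\Delta.\tag{7.5}
$$
Here $N$ is the set where exactly one of $|y-x|$ and $|y-x'|$ exceeds $M_2$. It has measure at most $2d$, and $z\gtrsim1$ on it. Integrating (7.5) gives $|\mathcal V(x)-\mathcal V(x')|\lesssim(d/\ell)\{1+\mathcal V(x)\}$, as required.

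It remains to choose $\ell$ and $\tilde\phi$. Fix $\alpha\le e_0/2$ so small that $[0,2\alpha]$ and $[M_1-2\alpha,M_1]$ miss the support of the cutoff $\chi$ of Section 7.1, and each has $F_0$-measure at most $1/2$.

*Interior points: $\alpha\le x_0\le M_1-\alpha$.* For type (b) take $\ell=c_2(|x_0-t|+\delta)$ with $c_2$ small, and $\tilde\phi=\phi+\gamma(t)\log\ell$. Here $\mu\asymp\ell\asymp D(p)$ and $\Delta\asymp z$. By Lemma 7.1, $\tilde\phi$ is bounded on $\mathcal U$, and $|\tilde\phi(y)|\lesssim1+|\log(|y-t|/\ell)|$ on $\mathcal X$. So (7.5) gives
$$
\mu|P_{\tilde\phi}(x)|\lesssim1,\qquad
\mu|P_{\tilde\phi}(x)-P_{\tilde\phi}(x')|\lesssim d/\ell+\ell\,d^{3/4}\|\tilde\phi1_{\mathcal X}\|_4\lesssim(d/\ell)^{3/4}.
$$
Either $\psi=0$ on $\mathcal U$ or $\ell\asymp\delta$. Hence $\mu\psi$ is bounded on $\mathcal U$, with Lipschitz constant $\lesssim1/\ell$. Lemma 7.2 shows that $\ell\phi'$ is bounded in the rescaled $C^{3/4}$ norm on $|x-x_0|<\eta\ell$. Since $\Phi'(F_0)=\phi'/f_0$, the assertion follows. For type (a) take $\ell=c_2$ and $\tilde\phi=\phi$.

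*Boundary points: $x_0<\alpha$.* Take $\ell=c_1\ell_0(x_0)$. Then $\ell<x_0$ and $\mu\asymp F_0(x_0)$. By (7.5), $P_{\phi^0}$ is bounded and has increments $O(d^{3/4})$. Moreover $P_{F_0}(x_0)\ge\int_{e_0/2}^{e_0}j\gtrsim1$. So Lemma 7.1 shows that
$$
\kappa=P_\phi(x_0)/P_{F_0}(x_0)
$$
is bounded. Put $\tilde\phi=\phi-\kappa F_0$. Then $P_{\tilde\phi}(x_0)=0$ and $|\tilde\phi-\phi^0|\lesssim F_0$. As $\Delta\gtrsim F_0(x_0)+F_0(y)$, (7.5) gives
$$
|P_{\tilde\phi}(x)-P_{\tilde\phi}(x')|\lesssim d^{3/4}+\frac d\ell+d\,f_0(x_0)\int_{\mathcal X\setminus\mathcal U}\frac{F_0(y)\,dy}{z\{F_0(x_0)+F_0(y)\}^2}.
$$
Since $\ell_0$ is Lipschitz and $z\ge\ell$, we have $z\gtrsim\ell_0(y)\asymp F_0(y)/f_0(y)$ where $0<F_0(y)\le3/4$. The other values of $y$ contribute $O(1)$. The integral is therefore $\lesssim1/F_0(x_0)$, and the whole right side is $\lesssim(d/\ell)^{3/4}$.

Thus Lemma 7.2 applies to $\tilde\phi/\mu$, whose right-hand side is $\psi+P_{\tilde\phi}$. The assertion follows from $\Phi'(F_0)=\kappa+\tilde\phi'/f_0$ and (7.4). Near $M_1$, use $1-F_0$ in place of $F_0$. ∎

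*Proof of Lemma 4.1.* The two bounds follow from Lemma 7.3, the centering from (7.2), and (4.2) from Lemma 7.1. Finally,
$$
Q_0(\theta_{t,\delta}\theta_{t',\delta})=\mathcal E(\phi_{t,\delta},\phi_{t',\delta})=\int K_\delta(x-t')\phi_{t,\delta}(x)\,dx,
$$
which gives (4.3). ∎

**Lemma 7.4.** *For both types,*
$$
\int\psi u\,dx=\mathbb D_n\theta_\Phi+\mathcal R_n(\Phi).\tag{7.6}
$$

*Proof.* Since $\theta_\Phi$ is bounded, $\vartheta(x)=\int\theta_\Phi1_I(x)\,d\nu$ is continuous on $[0,M_1]$. For $\zeta\in C_c^\infty(0,M_1)$, Fubini's theorem gives $\int\vartheta\zeta'=\mathcal E(\phi,\zeta)=\int\psi\zeta$. So $\vartheta'=-\psi$. As $u(0)=u(M_1)=0$, we get $\int\theta_\Phi u(I)\,d\nu=\int\vartheta\,du=\int\psi u\,dx$. ∎

### 7.3. The remainder for smooth functionals

We need two elementary inequalities. First, let $p<q$ and $p_1\in[p,q]$, and suppose that $|\Phi'(s)-\Phi'(p_1)|\le A|s-p_1|^{3/4}$ for all $s$. Then
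$$
|\Phi[p',q']-\Phi[p,q]|\lesssim A\,d\,(q-p)^{-1/4},\qquad d=|p-p'|+|q-q'|.\tag{7.7}
$$
To see this, subtract a linear function so that $\Phi'(p_1)=0$. If $d\ge(q-p)/2$, both divided differences are $O(Ad^{3/4})$. Otherwise $|\Phi'|\lesssim A(q-p)^{3/4}$ on the relevant range, and we compare numerators and denominators.

Second, let $B$ be an interval and $B^\delta$ its $\delta$-neighborhood, with $\delta\le e_0$. For any constant $c$,
$$
\int_B(u-u_\delta)^2dx\lesssim\Big(\delta+\sup_{B^\delta}|u-c|\Big)\int_{I\subset B^\delta}\rho\,d\nu.\tag{7.8}
$$
Indeed, by Jensen's inequality the left side is $\lesssim\int u(I)^2d\nu$, taken over intervals $I\subset B^\delta$ of length at most $\delta$. Now use $u(I)^2\le\rho\{2F_0(I)+|u(I)|\}$.

Let $\mathcal T$ be the class of functions $\Phi$ on $[0,1]$ with
$$
|\Phi'(p)|\le1,\qquad|\Phi'(q)-\Phi'(p)|\le\Big(\frac{|q-p|}{p(1-p)}\Big)^{3/4},\qquad p,q\in(0,1).
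$$
By Lemma 7.3, the solutions of type (a) have $\Phi\in C\mathcal T$ for a fixed constant $C$.

**Lemma 7.5.** *The supremum $\mathcal R^*=\sup_{\Phi\in\mathcal T}|\mathcal R_n(\Phi)|$ is $O_p(h)$.*

*Proof.* Let $p^*$ be the point of $[h,1-h]$ nearest to $p$. Replacing $\Phi'(p)$ by $\Phi'(p^*)$ keeps $\Phi$ in $\mathcal T$. It changes $\theta_\Phi$ by at most $2\bar\theta$, where $\bar\theta\in[0,1]$ is the score with $\Phi'=1_{[0,h]\cup[1-h,1]}$. We have $Q_0\bar\theta=2h$ and $\hat F_n(I)\le2F_0(I)+2\rho$. So $\mathcal R_n(\Phi)$ changes by at most $2(\mathbb Q_n+Q_{\hat F_n})\bar\theta=O_p(h)$.

We may therefore assume $\Phi'(p)=\Phi'(p^*)$ on $\mathbb R$. Apply (2.2) with $c=0$. We claim that
$$
\|g\|^2\lesssim H.\tag{7.9}
$$
By symmetry it suffices to consider intervals with $F_0(y)\le1-F_0(x)$, so that $F_0(x)\le1/2$. Use (7.7) with $p_1$ the midpoint of $[F_0(x),F_0(y)]$, for which $p_1(1-p_1)\ge F_0(y)/4$. Since $|u(y)|\le|u(x)|+|u(I)|$ and $|g|\le2$,
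$$
|g|\lesssim\min\Big\{1,\frac{|u(I)|}{F_0(I)}\Big\}+\min\Big\{1,\frac{|u(x)|}{F_0(I)^{1/4}F_0(y)^{3/4}}\Big\}.
$$
The square of the first term, multiplied by $F_0(I)$, is at most $3\rho$.

The second term vanishes for $x\le0$. The region $F_0(y)>3/4$ contributes $O(\|u\|_2^2)$ to its squared norm. Where $F_0(y)\le3/4$, the density of $Q_0$ is $\lesssim f_0(y)$. This follows from (7.4) if $y-x\le c_1\ell_0(y)$, and from $F_0(I)\le F_0(y)$ otherwise. With $p=F_0(x)$, the integral over these $y$ is thus at most a constant times
$$
\int_p^1\min\Big\{1,\frac{u(x)^2}{(q-p)^{1/2}q^{3/2}}\Big\}dq\le2\min\Big\{\frac{u(x)^2}p,|u(x)|\Big\}.
$$
Now (3.1) proves (7.9). By (2.1), $\int|g\,u(I)|\,d\nu\lesssim H=O_p(h)$.

It remains to bound $\mathbb D_ng$. Put $\Theta(p)=\log\{(p+h)/(1-p+h)\}$ on $[0,1]$. Its range has length $O(\log n)$, and $\Theta'(p)\asymp1/\{p^*(1-p^*)\}$. So $\Phi'=\Psi\circ\Theta$, with $\Psi$ bounded in $C^{3/4}$.

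If $\Theta(p)$ and $\Theta(q)$ each move by at most $d$, then $\Theta(p+\tau(q-p))$ moves by at most $2d$ for $\tau\in[0,1]$. Hence $\Phi[p,q]$ is uniformly Hölder with exponent $3/4$ as a function of $(\Theta(p),\Theta(q))$. Approximate $\Psi$ uniformly within $\epsilon$, and bracket the monotone function $\Theta\circ F$ within $\epsilon^{4/3}$ in $L_2$. This shows that the functions $\theta_{\Phi,F}-\theta_\Phi$, with $F$ any distribution function, have bracketing entropy $\lesssim\epsilon^{-4/3}\log n$.

After division by $\log n$ they form a class of size $1$. Lemma 3.1 gives $|\mathbb D_ng|\le Z\log n+\sqrt Z\|g\|$ with $\mathbb EZ\lesssim h^{17/15}$. By (7.9) this is $o_p(h)$, uniformly in $\Phi$. ∎

**Corollary 7.1.** *We have $\|u\|_2^2=O_p(h^{6/5})$.*

*Proof.* Take $\delta=h^{1/5}$. For each $t\in[0,M_1]$, the function $K_\delta(\cdot-t)$ is $O(\delta^{-2})$ times a function of type (a). Then (7.6), Lemma 7.5 and Fubini's theorem give $\int_0^{M_1}u_\delta^2=O_p(h^2\delta^{-4})$. By (7.8) and Theorem 3.1, $\int_0^{M_1}(u-u_\delta)^2=O_p((\delta+h^{1/3})h)$. Both are $O_p(h^{6/5})$. ∎

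### 7.4. Proof of Theorem 4.2

Write $t_0$ for $t_n$ and put $p_0=F_0(t_0)$. All bounds below are uniform for $t_0$ in the given compact set. The letters $r,s,R$ denote numbers $2^{-k}$ with $k\ge0$. Define
$$
\lambda_r=r/h,\qquad B_r=\{x\in\mathcal X:|F_0(x)-p_0|\le r\},\qquad\mathcal I_r=\{I\in\mathcal I:I\subset B_r\}.
$$
The interval $B_r$ has length $\asymp r$, and $\mathcal I_1=\mathcal I$. Choose $T$ and a fixed dyadic $r_0\le\delta_0\wedge e_0$ such that $B_{8r_0}\subset T$. Let $c_r$ be the mean of $u$ over $B_r$, and put
$$
H(r)=\int_{\mathcal I_r}\rho\,d\nu,\qquad\Omega(r)=\frac1r\int_{B_r}(u-c_r)^2dx.
$$
We shall prove, for all $r\ge Lh$ and with high probability, the statement
$$
\mathrm P(r):\qquad H(r)\le h^2\lambda_r^{21/20},\qquad\Omega(r)\le h^2\lambda_r^{9/10}.
$$
Here $L$ is a large constant. The implicit constants below do not depend on $L$.

**Decomposition by scale.** Let $\mathcal T_s$ be the class of $\Phi\in C^1(\mathbb R)$ for which $\Phi'$ vanishes outside $[p_0-s,p_0+s]$ and
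$$
|\Phi'(p)-\Phi'(q)|\le s^{-7/4}|p-q|^{3/4}.
$$
Such a $\Phi$ has $|\Phi'|\le1/s$ and total variation at most $2$. Put $\mathcal R_s^*=\sup_{\Phi\in\mathcal T_s}|\mathcal R_n(\Phi)|$.

Let $\chi_s(p)=\chi_*((p-p_0)/s)$, where $\chi_*$ is smooth and $1_{[-1/2,1/2]}\le\chi_*\le1_{[-1,1]}$. Take $r\le r_0/4$, $t\in B_r$ and $\delta\le r$, and write $\phi_{t,\delta}=\Phi\circ F_0$. Then
$$
\Phi'=\chi_{4r}\Phi'+\sum_{4r<s\le r_0}(\chi_s-\chi_{s/2})\Phi'+(1-\chi_{r_0})\Phi'.
$$
By Lemma 7.3, these terms are derivatives of members of $C(r/\delta)^{7/4}\mathcal T_{4r}$, $C\mathcal T_s$ and $C\mathcal T$, respectively. So (7.6) gives
$$
|u_\delta(t)-\mathbb D_n\theta_{t,\delta}|\lesssim(r/\delta)^{7/4}\Big(\mathcal R^*+\sum_{4r\le s\le r_0}\mathcal R_s^*\Big).\tag{7.10}
$$

**The good event.** We introduce three families of random variables.

First, consider the following two classes.

1. The functions $R(\theta_{\Phi,G}-\theta_\Phi)1_{\mathcal I_R}$, where $\Phi\in\mathcal T_{R/4}$.
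2. The differences of two functions of the form $1_{\mathcal I_R\setminus\mathcal I_{R/2}}\,k(I)/\max\{G(I)/R,1/4\}$, where $k$ has total variation at most $2$.

In both, $G$ ranges over the nondecreasing functions with $|G-p_0|\le2R$ on $B_R$. Both classes have size $R$. For the first, approximate $R\Phi'(p_0+R\,\cdot)$ uniformly within $\epsilon$ and bracket $(G-p_0)/R$ within $\epsilon^{4/3}$. For the second, bracket $k$ and $(G-p_0)/R$ within $\epsilon$. The brackets are taken in $L_2$ of the uniform distribution on $B_R$. Let $Z_R$ be the variable of Lemma 3.1 for the union of the two classes.

Second, for $r\le r_0/4$ let $\Phi_r'=\chi_{2r}/r$ and $\omega_r=\theta_{\Phi_r}$. Then $\Phi_r\in C\mathcal T_{2r}$ and $\omega_r=1/r$ on $\mathcal I_r$. The function $\omega_r$ is nonzero on $O(1+r/a)$ Whitney squares of side $a$, and is $\lesssim\min(1/r,1/a)$ on them. So Lemma 3.2 applies. Let $Y_r$ be the corresponding variable.

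Third, for $r\le r_0/4$ put $\delta_r=r\lambda_r^{-1/5}$ and
$$
X_r=\frac1r\int_{B_r}\{\mathbb D_n(\theta_{t,\delta_r}-\theta_{t_0,\delta_r})\}^2dt.
$$
By (4.3), $\mathbb EX_r\lesssim h^2\log(2+\lambda_r)$.

Let $A_{n,L}$ be the event on which $\mathrm P(r)$ holds for all $r\ge r_0/2$, and
$$
\mathcal R^*\le L^{1/100}h,\qquad Z_r\le h^2\lambda_r^{9/10},\qquad Y_r\le h\lambda_r^{1/100},\qquad X_r\le h^2\lambda_r^{1/2}
$$
for all $r\ge Lh$ for which these variables are defined.

The first requirement has probability tending to $1$, by Theorem 3.1 and Corollary 7.1. The bound on $\mathcal R^*$ is covered by Lemma 7.5. By Markov's inequality and summation over dyadic $r$, the other bounds fail with probability $O(L^{-1/100})$. Thus
$$
\lim_{L\to\infty}\liminf_{n\to\infty}\mathbb P(A_{n,L})=1.\tag{7.11}
$$
The rest of the argument is deterministic. We work on $A_{n,L}$, with $L$ sufficiently large.

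**Lemma 7.6.** *Let $Lh\le s\le r_0$, and suppose that $\mathrm P(R)$ holds for all $R\ge s$. Then*
$$
\sup_{B_R}|u-c_s|\lesssim R\lambda_R^{-1/3}\quad\text{for }R\ge s,\qquad\mathcal R_s^*\lesssim h\lambda_s^{-1/40}.
$$

*Proof.* Put $v=u-c_s$ and $G=\hat F_n-c_s=F_0+v$. Since $|c_R-c_{2R}|^2\lesssim\Omega(2R)$, telescoping gives
$$
\int_{B_R}v^2dx\lesssim Rh^2\lambda_R^{9/10}=R^3\lambda_R^{-11/10},\qquad R\ge s.\tag{7.12}
$$
As $G$ is monotone and $F_0$ is Lipschitz, $a=\sup_{B_R}|v|$ satisfies $a^2\min(a,R)\lesssim\int_{B_{2R}}v^2$, where $B_2=\mathcal X$. This proves the first assertion. In particular, $|v|\le R/8$ on $B_R$.

Let $\Phi\in\mathcal T_s$ and $g=\theta_{\Phi,G}-\theta_\Phi$. We bound the two terms of (2.2), first on $\mathcal I_{4s}$ and then on the shells $\mathcal A_R=\mathcal I_R\setminus\mathcal I_{R/2}$, $8s\le R\le1$.

*The set $\mathcal I_{4s}$.* Here $|g|\le s^{-7/4}\sup_{B_{4s}}|v|^{3/4}\lesssim s^{-1}\lambda_s^{-1/4}$. Also, by (7.7),
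$$
|g|\lesssim s^{-7/4}\{|v(x)|+|v(y)|\}(y-x)^{-1/4}.
$$
Therefore $\|g1_{\mathcal I_{4s}}\|^2\lesssim s^{-3}\int_{B_{4s}}v^2\lesssim\lambda_s^{-11/10}$. By (2.1) and $\mathrm P(4s)$,
$$
\int_{\mathcal I_{4s}}|g\,u(I)|\,d\nu\lesssim h\lambda_s^{21/40-11/20}+h\lambda_s^{-1/5}\lesssim h\lambda_s^{-1/40}.
$$
By Lemma 3.1,
$$
|\mathbb D_n(g1_{\mathcal I_{4s}})|\lesssim Z_{4s}/s+\sqrt{Z_{4s}}\,\lambda_s^{-11/20}\lesssim h\lambda_s^{-1/10}.
$$

*The shells.* At one endpoint of $I\in\mathcal A_R$ we have $|G-p_0|\ge3R/8$. If $(\Phi\circ G)(I)\ne0$, then $[G(x),G(y)]$ meets $[p_0-s,p_0+s]$, so $G(I)\ge R/4$. Hence on $\mathcal A_R$,
$$
\theta_{\Phi,G}=\frac{(\Phi\circ G)(I)}{\max\{G(I),R/4\}}.
$$
The same holds with $F_0$ in place of $G$. So $Rg1_{\mathcal A_R}$ belongs to the second class above.

Since $G$ is monotone and $|v|\le s/4$ on $B_{2s}$, we have $\Phi\circ G=\Phi\circ F_0$ outside $B_{2s}$. It follows that
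$$
|g|\lesssim\frac{(|v|1_{B_{2s}})(x)+(|v|1_{B_{2s}})(y)}{Rs}+\frac{|v(x)|+|v(y)|}{R^2}.
$$
By (7.12),
$$
\|g1_{\mathcal A_R}\|^2\lesssim\iint_{\mathcal A_R}g^2\,dx\,dy\lesssim\lambda_R^{-1}\lambda_s^{-1/10}+\lambda_R^{-11/10}\lesssim\lambda_R^{-1}\lambda_s^{-1/10}.
$$
Where $g\ne0$, the interval $[x,y]$ meets $B_{2s}$, so $y-x\gtrsim R$ and $j(y-x)\lesssim1/R$. Using $|u(I)|\le|v(x)|+|v(y)|$, Cauchy–Schwarz and (7.12), we get
$$
\int_{\mathcal A_R}|g\,u(I)|\,d\nu\lesssim h\lambda_R^{9/20}\lambda_R^{-1/2}\lambda_s^{-1/20}=h(\lambda_R\lambda_s)^{-1/20}.
$$
The same bound holds for $|\mathbb D_n(g1_{\mathcal A_R})|\le Z_R/R+\sqrt{Z_R}\,\|g1_{\mathcal A_R}\|$. The sum over $R$ is $\lesssim h\lambda_s^{-1/10}$. ∎

**Lemma 7.7.** *The statement $\mathrm P(r)$ holds for every $r\ge Lh$.*

*Proof.* It holds for $r\ge r_0/2$ by the definition of $A_{n,L}$. Let $Lh\le r\le r_0/4$, and suppose that $\mathrm P(R)$ holds for $R\ge2r$. Then Lemma 7.6 applies to all $s\in[2r,r_0]$.

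By (2.3) and Lemma 3.2,
$$
H(r)\le r\int\omega_r\rho\,d\nu\le2r\{Y_r+|\mathcal R_n(\Phi_r)|\}\lesssim h^2\lambda_r^{101/100}.\tag{7.13}
$$

Next take $\delta=\delta_r$. The $\delta$-neighborhood of $B_r$ lies in $B_{2r}$, where $|u-c_{2r}|\lesssim r\lambda_r^{-1/3}\le\delta$. So (7.8) gives
$$
\frac1r\int_{B_r}(u-u_\delta)^2dx\lesssim\frac\delta rH(2r)\lesssim h^2\lambda_r^{17/20}.
$$
By Lemma 7.6, the sum over $s$ in (7.10) is $\lesssim h$. Hence, for $t\in B_r$,
$$
|u_\delta(t)-\mathbb D_n\theta_{t,\delta}|\lesssim\lambda_r^{7/20}L^{1/100}h\le h\lambda_r^{9/25}.
$$
Comparing $u$ with the constant $\mathbb D_n\theta_{t_0,\delta}$, we obtain
$$
\Omega(r)\lesssim h^2\lambda_r^{17/20}+h^2\lambda_r^{18/25}+X_r\lesssim h^2\lambda_r^{17/20}.\tag{7.14}
$$
The exponents in (7.13) and (7.14) are strictly smaller than those in $\mathrm P(r)$. The constants do not depend on $r$ or $L$, and $\lambda_r\ge L$. So $\mathrm P(r)$ holds if $L$ is large enough. ∎

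*Completion of the proof of Theorem 4.2.* Let $r$ be the smallest dyadic number not less than $\max(\delta_n,Lh)$. For large $n$ we have $r\le r_0/4$, and $r/\delta_n\le2L$. On $A_{n,L}$, Lemmas 7.6 and 7.7 and (7.10) give
$$
|u_{\delta_n}(t_0)-\mathbb D_n\theta_{t_0,\delta_n}|\lesssim L^2h.
$$
By (7.11), this proves the second expansion.

For $\delta_n=h$, the support of $K_h(\cdot-t_0)$ lies in $B_r$. Lemma 7.6 then gives
$$
|u(t_0)-u_h(t_0)|\le2\sup_{B_r}|u-c_r|\lesssim Lh.
$$
This proves the first expansion. ∎
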